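# Verification of Statistical Properties: The Price of a Dishonest Arthur

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonne, Polgar, Singh, Thyagarajan and Yang verified farness from uniformity in honest-verifier zero knowledge with a constant number of samples, and asked what survives when the verifier is malicious. We show that, up to logarithmic factors, a proof can then save at most a square root over testing, and that a single prover can attain this saving.

Suppose a proof system over a domain of size $k$, with any number of provers, has an $s$-sample verifier, and $t$-sample simulators for malicious verifiers with auxiliary input. Then the problem can be tested with $O(st\log k)$ samples and no prover. Conversely, suppose the input is promised to be uniform on a known number $n$ of distinct records. Then one prover can show that a feature of the records is far from uniform, or close to it, with $s,t\le\sqrt n\operatorname{polylog}k$, although testing can require $\Omega(n/\log n)$ samples. Under the same promise, every single-prover honest-verifier proof of size $L$ and sufficiently small inverse-polynomial simulation error can be made zero-knowledge against all verifiers with $\sqrt n\operatorname{poly}(L)$ samples. As in the original model, simulators are limited in samples but not in time.

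## 1 Introduction

A seller, Merlin, knows a distribution over a domain of size $k$. A buyer, Arthur, holds a few samples from it and wants to be convinced that it has some property. In this model, due to Chiesa and Gur [CG18], even uniformity costs Arthur $\Omega(\sqrt k)$ samples. Canonne, Polgar, Singh, Thyagarajan and Yang [CPSTY26] showed that exchanging the yes- and no-instances removes this cost. Arthur can verify *non*-uniformity with $O(1)$ samples, and he learns almost nothing beyond them.

That guarantee is for an Arthur who follows the protocol. A buyer who wants the data for free has no reason to do so. For languages this makes no difference, since honest-verifier statistical zero knowledge equals general statistical zero knowledge [GSV98]. The authors of [CPSTY26] ask which distribution verification protocols can be protected against a malicious verifier, and whether a general transformation exists here too.

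> *How many samples can a proof save if it must remain zero-knowledge against a dishonest Arthur?*

Two costs matter. One is the number $s$ of samples that the honest Arthur needs. The other is the number $t$ of samples needed to simulate a dishonest Arthur's view, which measures how much data Merlin gives away. We call such a protocol an *$(s,t)$-ZK proof* (Definition 1.5). The convention of [CPSTY26] is $t=O(s)$.

**The work of Goldreich, Herman, and Rothblum.** If the honest Merlin himself uses only $t$ samples, a simulator can simply run him. The doubly-sublinear protocols of [GHR25] are therefore $(s,t)$-ZK. They have $t=\tilde O(k/s)$ for non-uniformity and $t=O(k/\sqrt s)$ for farness of two distributions, when the no-instances satisfy exact equality. No protocol of this kind can bring $s+t$ below the sample complexity of testing, because a tester can run both parties. Our protocols do go below it.

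### 1.1 Our contributions

Our first result applies to every problem, whatever the number of provers, the number of rounds or the communication.

**Theorem 1.1** (At most a square root; informal version of Theorem 4.1). *A problem with an $(s,t)$-ZK proof can be tested without a prover using $O(st\log k)$ samples.*

So with $s,t=O(1)$, Arthur can verify only what he could have tested alone with $O(\log k)$ samples.

**Non-uniformity and farness.** For the two main tasks of [CPSTY26] we obtain sharper bounds. Yes-instances are at total variation distance at least $\varepsilon_2$, and no-instances at distance at most $\varepsilon_1$, for constants $\varepsilon_1<\varepsilon_2<1$.

**Theorem 1.2** (Informal version of Theorem 4.3). *Let $t\ge s$. An $(s,t)$-ZK proof of non-uniformity needs $st=\Omega(k)$, and needs $st^2=\Omega(k^2)$ if $\varepsilon_1>0$. An $(s,t)$-ZK proof of farness of two distributions needs $st^2=\Omega(k^2)$.*

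For $\varepsilon_1=0$ these trade-offs match the single-prover protocols of [GHR25], the first up to logarithmic factors. If moreover $t=O(s)$, then Arthur may as well ignore Merlin and run a tester. In particular, no transformation from honest to malicious verifiers preserves sample complexity.

**A square root can be saved.** One might now suspect that Merlin is always useless against a dishonest Arthur. He is not. Suppose the distribution is uniform on a *dataset* of $n$ distinct records, where $n$ is public. The records might, for instance, carry unique identifiers. A *feature* is a public function of a record, and its distribution need not be flat.

**Theorem 1.3** (Informal version of Theorems 5.7 and 5.8). *For datasets of $n$ distinct records and all constants $\varepsilon_1<\varepsilon_2$, both farness and closeness of a feature to uniform have single-prover, public-coin $(s,t)$-ZK proofs with $s,t\le\sqrt n\operatorname{polylog}k$. For a suitable feature and constants, with $k\le n^2$, testing needs $\Omega(n/\log n)$ samples and every $(s,t)$-ZK proof needs $st=\Omega(n/\log^2n)$.*

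The protocol also trades $s$ against $t$ while keeping $st\le n\operatorname{polylog}k$. Thus Theorem 1.1 is tight up to logarithmic factors. Its factor $\log k$ is itself necessary, up to powers of $\log\log k$ (Corollary 5.9).

The table summarizes the single-prover picture for suitable constants $\varepsilon_1<\varepsilon_2^2$. The testing bounds come from [Pan08, CDVV14, VV11].

| Task | No prover | Honest Arthur [CPSTY26] | Dishonest Arthur, $t=s$ |
|---|---|---|---|
| Non-uniformity, $\varepsilon_1=0$ | $\Theta(\sqrt k)$ | $O(1)$ | $\Theta(\sqrt k)$ |
| Farness, $\varepsilon_1=0$ | $\Theta(k^{2/3})$ | $O(1)$ | $\Theta(k^{2/3})$ |
| Non-uniformity, $\varepsilon_1>0$ | $\Theta(k/\log k)$ | $O(1)$ | $\Omega(k^{2/3})$ |
| Non-uniformity of a feature of $n$ distinct records, $\varepsilon_1>0$ | $\tilde\Theta(n)$ | $O(1)$ | $\tilde\Theta(\sqrt n)$ |

**A general transformation for datasets.** Under the same promise, a transformation does exist once one pays $\sqrt n$.

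**Theorem 1.4** (Informal version of Theorem 6.1). *Suppose a problem about datasets of $n$ distinct records has a single-prover honest-verifier proof with $L$-bit views, at most $L$ rounds, and an $L$-sample simulator of error at most $L^{-6}$, where $L$ is large enough. Then it has a single-prover, public-coin $(s,t)$-ZK proof with $s,t\le\sqrt n\operatorname{poly}(L)$. The factor $\sqrt n$ is necessary up to logarithmic factors.*

### 1.2 Definitions: Zero-Knowledge against a dishonest Arthur

A *problem* is a pair $(\mathcal P_0,\mathcal P_1)$ of disjoint sets of distributions on $[k]$. In a proof system, Arthur has sample access to the input $p$. If $p\in\mathcal P_0$, the honest provers make him accept with probability at least $2/3$. If $p\in\mathcal P_1$, no provers make him accept with probability more than $1/3$. The system is *public-coin* if Arthur's messages are uniformly random strings. A verifier's *view* consists of his samples, his coins and the messages.

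When the input is a tuple of distributions, as in the multi-prover model of [CPSTY26], we identify it with their product. One sample then contains a draw from each. This only strengthens our lower bounds.

**Definition 1.5.** Let $s,t\ge1$ and $\delta\le1/12$. A proof system is an *$(s,t)$-ZK proof with error $\delta$* if the following hold.

- The honest Arthur draws at most $s$ samples.
- For every verifier strategy $A^*$ that draws no samples, there is a simulator $S$ drawing at most $t$ samples such that, for every $p\in\mathcal P_0$, the output of $S^p$ is within total variation distance $\delta$ of the view of $A^*$ interacting with the honest provers on input $p$.

If the error is not mentioned, it is $1/12$.

**Remark.** As in [CPSTY26], running time is unrestricted. A strategy may have any string hard-wired into it. This is the usual auxiliary input [GO94], and our lower bounds use it. A strategy that draws $s^*$ samples is also covered: draw them first, hard-wire them, and simulate with $s^*+t$ samples in total.

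## 2 Related Work

Distribution verification was introduced in [CG18] and developed by Herman and Rothblum, starting with [HR22]. The idea of auditing a prover through collisions with the verifier's samples comes from that line of work. Zero-knowledge proofs of proximity with *query* access were studied in [BRV18]. Privacy for the verifier's samples was studied in [DDTZ26]. Beyond what follows from [GHR25], we know of no earlier bounds on statistical zero knowledge against malicious verifiers in the sampling model.

Using auxiliary input to show that zero knowledge collapses goes back to Goldreich and Oren [GO94]. The conditioning step in Theorem 4.1 is the pinning, or correlation rounding, argument of [Mon08, RT12]. The instance with heavy and light elements in Theorem 4.3 is the standard one for closeness testing [BFRSW13, BV15, DK16].

Our protocol builds on the theory of the class SZK:

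- Its chain of hashed messages follows Okamoto [Oka00] and the sample generation and sample test protocols of Goldreich and Vadhan [GV99].
- Its three-message selection step is in the spirit of [DGOW95, GSV98].
- The reduction from an honest-verifier proof to an entropy comparison follows [AH91, GV99].
- Approximating total variation distance by a signed sum of entropies is due to Hu and Liu [HL26].

In those works Arthur has a circuit for the distribution, so he can check every preimage exactly. Here he recognizes only a small fraction of the records he is shown, and Merlin can forge some of them undetected. We need a soundness analysis that tolerates forgeries, and a simulator that spends no extra samples on rewinding.

### 2.1 Future Directions

We do not close the gap in the third row of the table. Our audit uses the fact that all records have the same probability. For a general distribution, Merlin could offset forged points by including unusually heavy ones.

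**Open Question 1.** For arbitrary distributions on $[k]$ and $\varepsilon_1>0$, does non-uniformity have a single-prover $(s,s)$-ZK proof with $s=k^{1-\Omega(1)}$?

**Open Question 2.** Can the simulator of Section 5 be replaced by a polynomial-time one with comparable sample complexity?

## 3 Preliminaries

We assume $k\ge2$. Logarithms and entropies are in base 2 unless stated otherwise. We write $u_D$ for the uniform distribution on a set $D$, and $u_k$ for $u_{[k]}$.

We use the Chernoff and Hoeffding bounds, Hoeffding's lemma, and three further standard facts.

- With divergence in nats, $2d_{\rm TV}^2\le{\rm KL}\le\chi^2$. The first inequality is Pinsker's.
- If two distributions on at most $2^L$ points are within distance $\varepsilon\le1/2$, their entropies differ by at most $\varepsilon L+h_2(\varepsilon)$, where $h_2$ is the binary entropy.
- The distance between two sequential processes is at most the sum, over the steps, of the expected distance between their next-step distributions. The expectations may all be taken under either one of the processes.

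**Fact 3.1** ([VV11]; see also [CJKL22]). *There is a constant $b\in(0,1)$ such that, for every constant $a\in(0,b)$, distinguishing $d_{\rm TV}(p,u_K)\le a$ from $d_{\rm TV}(p,u_K)\ge b$ requires $\Omega(K/\log K)$ samples.*

## 4 From a Zero-Knowledge proof to a tester

**Theorem 4.1.** *If $(\mathcal P_0,\mathcal P_1)$ has an $(s,t)$-ZK proof, with any number of provers, then it has a tester with error at most $1/3$ that draws $O(st\log k)$ samples.*

The only dishonest behaviour we need is that Arthur runs his honest program on samples of his own choosing. For $F:[k]^s\times[k]^t\to[0,1]$, write
$$F(q,p)=\mathbb E_{z\sim q^{\otimes s},\,y\sim p^{\otimes t}}F(z,y).$$

**Lemma 4.2.** *Given an $(s,t)$-ZK proof, there is an $F$ such that, for all $p\in\mathcal P_0$ and $q\in\mathcal P_1$,*
$$F(p,p)\ge7/12\qquad\text{and}\qquad F(q,p)\le5/12.$$

*Proof.* Let $A_z$ be the honest Arthur with the list $z$ hard-wired in place of his samples. Let $F(z,y)$ be the probability that the simulator for $A_z$, given the samples $y$, outputs an accepting view.

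For $p\in\mathcal P_0$ and any $q$, the value $F(q,p)$ is within $1/12$ of the probability that Arthur accepts when he samples from $q$ and the provers behave honestly for input $p$. If $q=p$, this probability is at least $2/3$ by completeness. If $q\in\mathcal P_1$, it is at most $1/3$ by soundness. ∎

**Remark.** The lemma shows why exchanging yes- and no-instances no longer helps: it gives the exchanged problem a proof with $O(s+t)$ samples. Merlin names some $q\in\mathcal P_1$ to sufficient precision. Arthur, sampling from $p$, estimates $F(p,p)-F(q,p)$. This is $0$ if $p=q$ and at least $1/6$ if $p\in\mathcal P_0$.

The lemma says nothing about $F(q,q)$, so $F$ is not yet a tester. We will give the simulator samples from a yes-instance that the tester guesses from its data.

*Proof of Theorem 4.1.* Let $b=\lceil72s\ln k\rceil$. Split $s+bt$ samples into a block $Z$ of length $s$ and blocks $Y_1,\dots,Y_b$ of length $t$. Let $\Phi$ be the set of randomized tests on these samples that accept every $q\in\mathcal P_1$ with probability at most $5/12$. This set is convex and compact.

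Fix a finitely supported prior $\mu$ on $\mathcal P_0$, and let the samples come from $p\sim\mu$. In nats,
$$\sum_{j=1}^bI(Z;Y_j\mid Y_{<j})\le H(Z)\le s\ln k,$$
so some $j$ has $I(Z;Y_j\mid Y_{<j})\le1/144$. Consider the following test.

1. Draw $p'$ from the posterior of $\mu$ given $Y_{<j}$. If the posterior is undefined, take a fixed $p'\in\mathcal P_0$.
2. Draw $Y'\sim p'^{\otimes t}$.
3. Accept with probability $F(Z,Y')$.

On a fixed input $q\in\mathcal P_1$, the block $Z$ is independent of $(p',Y')$. The test accepts with probability $\mathbb E\,F(q,p')\le5/12$, so it belongs to $\Phi$.

Under the prior, conditionally on $Y_{<j}$, the law of $(Z,Y')$ is the product of the marginals of $(Z,Y_j)$. By Pinsker's and Jensen's inequalities, $(Z,Y')$ is within distance $1/12$ of $(Z,Y_j)$. The test therefore accepts with probability at least $\mathbb E_\mu F(p,p)-1/12\ge1/2$.

By the minimax theorem, for every finite subset of $\mathcal P_0$, some test in $\Phi$ accepts each of its members with probability at least $1/2$. By compactness, one test in $\Phi$ does so for all of $\mathcal P_0$. A constant number of repetitions separates $1/2$ from $5/12$. ∎

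### 4.1 Application: Non-uniformity and farness

**Theorem 4.3.** *Fix constants $0\le\varepsilon_1<\varepsilon_2<1$, and consider an $(s,t)$-ZK proof with $t\ge s$ and any number of provers.*

1. *If it verifies $d_{\rm TV}(p,u_k)\ge\varepsilon_2$ against $d_{\rm TV}(p,u_k)\le\varepsilon_1$, then $st=\Omega(k)$.*
2. *If in addition $\varepsilon_1>0$, then $st^2=\Omega(k^2)$.*
3. *If it verifies $d_{\rm TV}(p,q)\ge\varepsilon_2$ against $d_{\rm TV}(p,q)\le\varepsilon_1$ for two distributions on $[k]$, then $st^2=\Omega(k^2)$.*

*Proof.* **Item 1.** Let $p$ be uniform on a random set of size $h=\lfloor(1-\varepsilon_2)k\rfloor$, and let $y\sim p^{\otimes t}$. By Lemma 4.2, the laws of $(y,z)$ for $z\sim p^{\otimes s}$ and for $z\sim u_k^{\otimes s}$ are at distance at least $1/6$.

In the first law, condition on $y$ and $z_{<i}$. Then $z_i$ equals each previously seen point with probability $1/h$, and each other point with probability at most $1/k$. Its $\chi^2$-divergence from $u_k$ is thus at most $(s+t)k/h^2$. The chain rule and Pinsker's inequality give $s(s+t)k/h^2\ge1/18$.

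**Items 2 and 3.** Suppose $st^2\le ck^2$ for a small constant $c$. Increasing $t$, we may take $t=\lfloor k\sqrt{c/s}\rfloor$, which tends to infinity with $k$. Put $\alpha=1000s/k$ and $\beta=2000t/k$, so that $\alpha\le\beta\le2000\sqrt c$.

For constants $\varepsilon\in(0,1)$ and $B>1$, define random measures $P,Q$ independently at each $x\in[k]$.

- With probability $\beta$, the point is *heavy*: $P(x)=Q(x)=\varepsilon/(\beta k)$.
- Otherwise $Q(x)=1/k$ and $P(x)=U/k$, where $U$ equals $B$ with probability $1/B$ and $0$ otherwise.

Let $p,q$ be their normalizations. By Chebyshev's inequality, with probability $1-o(1)$ both measures have mass at least $1/2$, and
$$d_{\rm TV}(p,u_k)\ge1-\beta-1/B-o(1),\qquad d_{\rm TV}(q,u_k)\le\beta+\varepsilon+o(1).$$
Choose $\varepsilon$, $1/B$ and then $c$ small enough. In Item 2, $p$ is then a yes-instance and $q$ a no-instance. In Item 3, the same holds for $(p,q)$ and $(q,q)$.

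In both cases Lemma 4.2 distinguishes $r=p$ from $r=q$ with advantage $1/6$, given $s$ samples from $r$ and $2t$ samples from each of $p$ and $q$.

Now let $R\in\{P,Q\}$. At each $x$, observe independent Poisson counts $(a,b,b')$ with means $\alpha kR(x)$, $\beta kP(x)$ and $\beta kQ(x)$. Except with probability $1/100+o(1)$, the counts supply all the required samples. Hence the two laws of the full array of counts are at distance at least $1/12$.

These laws are $\Lambda_P^{\otimes k}$ and $\Lambda_Q^{\otimes k}$, where $\Lambda_R$ is the law of one triple. Write $\psi_a(x)=e^{-x}x^a/a!$ and
$$f(a,b)=\mathbb E\big[(\psi_a(\alpha U)-\psi_a(\alpha))\,\psi_b(\beta U)\big].$$
Then $(\Lambda_P-\Lambda_Q)(a,b,b')=(1-\beta)f(a,b)\psi_{b'}(\beta)$. Bounding $\Lambda_Q$ from below by its heavy part gives
$$\chi^2(\Lambda_P\|\Lambda_Q)\le\sum_{b'}\frac{\psi_{b'}(\beta)^2}{\psi_{b'}(\varepsilon)}\cdot\sum_{a,b}\frac{f(a,b)^2}{\beta\,\psi_a(\varepsilon\alpha/\beta)\,\psi_b(\varepsilon)}.$$
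Below, implied constants depend only on $\varepsilon$ and $B$. The first sum is $O(1)$. We split the second into three parts.

- If $a\ge1$ and $a+b\ge2$, use $|f(a,b)|\le(B\alpha)^a(B\beta)^b/(a!\,b!)$. The term is at most $e^2(B^2/\varepsilon)^{a+b}\alpha^a\beta^{a+2b-1}/(a!\,b!)$. Since $\alpha^a\beta^{a+2b-1}\le\alpha\beta^2$, these terms sum to $O(\alpha\beta^2)$.
- Since $\mathbb EU=1$ and $\mathbb EU^2=B$, we have $|f(1,0)|=\alpha\,\big|\mathbb E[Ue^{-(\alpha+\beta)U}-e^{-\alpha-\beta U}]\big|\le2B\alpha\beta$. This term is also $O(\alpha\beta^2)$.
- Since $f(0,b)=-\sum_{a\ge1}f(a,b)$, Cauchy–Schwarz gives $f(0,b)^2\le\sum_{a\ge1}f(a,b)^2/\psi_a(\varepsilon\alpha/\beta)$. So the terms with $a=0$ sum to at most $e$ times the others.

Thus ${\rm KL}(\Lambda_P^{\otimes k}\|\Lambda_Q^{\otimes k})=O(k\alpha\beta^2)=O(c)$. For small $c$ this contradicts Pinsker's inequality. ∎

## 5 Verifying datasets against a dishonest Arthur

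A *dataset problem* is one in which every yes-instance and every no-instance is $u_D$ for some $D\subseteq[k]$ of the same public size $n$.

A *sampler of size $L$* is a public function $C:\Omega\to\{0,1\}^L$. Here $\Omega=[k]^m\times R$, where $m\ge1$, the set $R$ is finite, and $|\Omega|\le2^L$. In particular $m\le L$. Elements of $\Omega$ are *seeds*, and those in $\Omega_D=D^m\times R$ are *genuine*. We write $H(C)$ for the entropy of $C$ on a uniformly random genuine seed.

Running samplers side by side on independent seeds adds their sizes and their entropies. Two samplers can always be given a common seed set by taking the product. Throughout, $L$ is an integer larger than a suitable absolute constant. We have not optimized its exponents.

**Theorem 5.1.** *Let $X,Y$ be samplers of size $L$ on the same seed set, and let $N$ be an integer with $L^{12}\le N\le n/L^{13}$. There is a single-prover, public-coin protocol with the following guarantees for datasets of size $n$.*

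- *(Completeness) If $H(X)\ge H(Y)$, Arthur accepts with probability $1-O(1/L)$.*
- *(Soundness) If $H(X)\le H(Y)-1$, Arthur accepts with probability $O(1/L)$, whatever Merlin does.*

*Moreover, the protocol is $(s,t)$-ZK with $s=\lceil L^{15}n/N\rceil$, $t=3L^5N$ and error $e^{-N/L^{11}}$. It has $O(L^4)$ rounds and communicates $N\operatorname{poly}(L)$ bits.*

### 5.1 The protocol

The number $\lambda=\log|\Omega_D|=\log(n^m|R|)$ is public. Set
$$J=L^4,\quad T=2J,\quad\Delta=N/L^4,\quad\ell=\lfloor N\lambda-2\Delta\rfloor,\quad d=4L^5,\quad\eta=L^{-7}.$$
Let $C_j=Y$ for $0\le j\le J$ and $C_j=X$ for $J<j\le T$, and put $H_j=H(C_j)$.

A *block* is an element of $\Omega^N$. Samplers act on blocks coordinatewise. Let $P_j$ be the law of $C_j(\omega)$ for a uniformly random genuine block $\omega\in\Omega_D^N$.

In round $j$, Merlin opens his previous output $v_{j-1}$ and announces a new one. Given $v_{j-1}$, let $\pi_j$ be the law of the pair $(\omega,v)$ in which $\omega$ is a uniformly random genuine preimage of $v_{j-1}$ under $C_{j-1}$, and $v\sim P_j$ is independent. On its support,
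$$\pi_j(\omega,v)=\frac{P_j(v)}{2^{N\lambda}P_{j-1}(v_{j-1})}.\tag{1}$$
Call a pair *light* if its probability is at most $2^{-\ell-\Delta}$.

Let $\mathcal G$ be a $d$-wise independent family of functions from pairs to $\{0,1\}^\ell$. Truncated polynomials over $\mathrm{GF}(2^{2NL})$ give such a family, with descriptions of $2dNL$ bits.

> **Algorithm 1: Comparing entropies on a dataset**
>
> 1. **Merlin** sends $v_0\sim P_0$.
> 2. For $j=1,\dots,T$:
>    - **Merlin** sends a uniformly random $g_j\in\mathcal G$.
>    - **Arthur** sends a uniformly random $\sigma_j\in\{0,1\}^\ell$.
>    - **Merlin** sends $w_j=(\omega_{j-1},v_j)$, drawn from $\pi_j$ conditioned on being light and on $g_j(w_j)=\sigma_j$. If there is no such pair, he aborts and Arthur rejects.
> 3. **Merlin** sends a uniformly random genuine preimage $\omega_T$ of $v_T$ under $C_T$.
> 4. **Arthur** checks all the equations $C_j(\omega_j)=v_j$ and $g_j(w_j)=\sigma_j$.
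> 5. **Arthur** draws $s$ samples. Let $\mu=smN/n$. He checks that, for every $0\le j\le T$, at least $(1-2\eta)\mu$ of his samples occur among the $mN$ records of $\omega_j$. He accepts if all checks pass.

The bounds on rounds and communication are immediate. Theorem 5.1 follows from Claims 5.3, 5.4 and 5.5.

### 5.2 Zero-Knowledge and completeness

The simulator will choose Merlin's pair first, and then choose a hash function on which Arthur asks for that pair's hash value. The next lemma justifies this change of order.

**Lemma 5.2.** *Let $\pi$ be a distribution on pairs that gives mass $h$ to pairs that are not light. Let $\theta:\mathcal G\to\{0,1\}^\ell$ be arbitrary. The following two distributions of $(g,w)$ are within distance $h+d\,2^{-\Delta/4}$.*

- *(Real) Draw $g\in\mathcal G$ uniformly. Draw $w\sim\pi$ conditioned on being light and on $g(w)=\theta(g)$, and abort if this is impossible.*
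- *(Simulated) Draw $w\sim\pi$. Draw $g\in\mathcal G$ uniformly subject to $g(w)=\theta(g)$, and fail if this is impossible.*

*Aborting and failing count as different outcomes.*

*Proof.* Let $\pi'$ be the unnormalized restriction of $\pi$ to light pairs. For fixed signs $\xi(w)\in\{\pm1\}$, put
$$Z_{\xi,\sigma}(g)=\sum_wZ_w,\qquad Z_w=\xi(w)\,\pi'(w)\big(2^\ell\mathbf 1[g(w)=\sigma]-1\big).$$
The variables $Z_w$ are centered and $d$-wise independent. They satisfy $|Z_w|\le2^{-\Delta}$ and $\sum_w\mathbb EZ_w^2\le2^{-\Delta}$. Hence $\sum_w\mathbb E|Z_w|^b\le2^{-\Delta b/2}$ for every $b\ge2$.

Expand $\mathbb EZ_{\xi,\sigma}^d$ and group the terms by which indices coincide. There are at most $d^d$ patterns. A pattern in which some index occurs only once contributes zero, and any other contributes at most $2^{-\Delta d/2}$. Since $d$ is even and $\ell/d\le\Delta/4$,
$$\mathbb E\max_\sigma|Z_{\xi,\sigma}|\le\big(2^\ell d^d2^{-\Delta d/2}\big)^{1/d}\le d\,2^{-\Delta/4}=:\epsilon.$$

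We compare both experiments with the measure
$$\nu(g,w)=2^\ell|\mathcal G|^{-1}\pi'(w)\,\mathbf 1[g(w)=\theta(g)].$$

The real experiment rescales each $\nu(g,\cdot)$ to have mass $|\mathcal G|^{-1}$, and aborts if it is zero. Its $L_1$ distance from $\nu$ is $\mathbb E_g|h-Z_{1,\theta(g)}(g)|\le h+\epsilon$.

The simulated experiment rescales $\nu(\cdot,w)$ to have mass $\pi(w)$ for each light $w$, and fails if it is zero. It has further mass $h$ coming from the other pairs. Let $c(w)=2^\ell\Pr_g[g(w)=\theta(g)]$, and let $\xi(w)$ be the sign of $c(w)-1$. The $L_1$ distance from $\nu$ is
$$h+\sum_w\pi'(w)|c(w)-1|=h+\mathbb E_gZ_{\xi,\theta(g)}(g)\le h+\epsilon.$$

Total variation distance is half the $L_1$ distance, so the triangle inequality finishes the proof. ∎

**Claim 5.3** (Zero-Knowledge). *If $H(X)\ge H(Y)$, the view of any $A^*$ that draws no samples can be simulated from $t$ samples with error $\delta=e^{-N/L^{11}}$.*

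*Proof.* Draw the coins of $A^*$ first, so that we may treat it as deterministic. Merlin reads a missing or malformed reply as $0^\ell$. Given the earlier transcript, the reply in round $j$ is a function $\theta_j$ of $g_j$.

> **Algorithm 2: Simulator for Algorithm 1**
>
> 1. Draw independent, uniformly random genuine blocks $\omega_0,\dots,\omega_T$. This takes $(T+1)mN\le t$ samples.
> 2. Put $v_j=C_j(\omega_j)$ and $w_j=(\omega_{j-1},v_j)$. Output $v_0$.
> 3. For $j=1,\dots,T$, draw $g_j$ uniformly subject to $g_j(w_j)=\theta_j(g_j)$, and fail if this is impossible. Output $g_j$, the reply of $A^*$, and $w_j$.
> 4. Output $\omega_T$.

The simulated history before round $j$ depends on the blocks only through $\omega_0,\dots,\omega_{j-2}$ and $v_{j-1}$. Conditionally on this history, $w_j$ therefore has law $\pi_j$, and Lemma 5.2 applies to round $j$. For the same reason, the first and last messages have exactly the right conditional laws.

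By (1), if the simulator's $w_j$ is not light, then
$$\log P_{j-1}(v_{j-1})-\log P_j(v_j)<-\Delta.$$
The left side is a sum of $N$ independent variables in $[-L,L]$, each with mean $H_j-H_{j-1}\ge0$. By Hoeffding's inequality, the event has probability at most $\exp(-\Delta^2/(2NL^2))$.

Summing over the rounds, and using $N\ge L^{12}$, the total error is at most
$$T\big(e^{-N/(2L^{10})}+d\,2^{-\Delta/4}\big)\le e^{-N/L^{11}}.\qquad∎$$

**Claim 5.4** (Completeness). *If $H(X)\ge H(Y)$, Arthur accepts with probability $1-O(1/L)$.*

*Proof.* Apply Claim 5.3 to the honest Arthur's messages. The simulator fails with probability at most $\delta$, and otherwise its transcript passes Step 4. At a total cost of $2\delta$, it thus suffices to analyze Step 5 on uniformly random genuine blocks.

The expected number of repetitions among the $mN$ records of such a block is at most $(mN)^2/(2n)$. By Markov's inequality, the block has at least $(1-\eta)mN$ distinct records, except with probability $mN/(2\eta n)\le L^{-5}$.

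In that case, the number of Arthur's samples occurring in the block is binomial with mean at least $(1-\eta)\mu$. Since $\eta^2\mu\ge L$, the check fails with probability at most $e^{-L/3}$. A union bound over the $T+1$ blocks proves the claim. ∎

### 5.3 Soundness

The hash constraints leave Merlin very little choice. In the first $J$ rounds they force his outputs to have at most about the typical number of preimages. If $H(X)\le H(Y)-1$, the switch from $Y$ to $X$ then forces an output with far too few preimages. The last $J$ rounds amplify this deficit until no preimage is left.

To allow for forgeries, we count forged preimages too, with a small weight for each forged seed. This keeps the count multiplicative over coordinates.

**Claim 5.5** (Soundness). *If $H(X)\le H(Y)-1$, every Merlin is accepted with probability at most $e^{-L/3}+T2^{-\Delta}$.*

*Proof.* **Few seeds can be forged.** Call a block *nearly genuine* if at most $3\eta mN$ of its seeds are not genuine. Any other block contains fewer than $(1-3\eta)mN$ records of $D$. Arthur's samples are independent of the transcript. So a transcript containing a block that is not nearly genuine passes Step 5 with probability at most $e^{-\eta^2\mu/3}\le e^{-L/3}$.

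It remains to show that Merlin passes Step 4 using only nearly genuine blocks with probability at most $T2^{-\Delta}$.

**Weighted preimage counts.** Give genuine seeds weight $1$ and all other seeds weight $2^{-5L}$. The weight of a block is the product of the weights of its seeds. A nearly genuine block has weight at least $2^{-15L\eta mN}\ge2^{-\Delta}$.

Let $W_j(v)$ be the total weight of the preimages of $v$ under $C_j$. Put $\beta=L^{-3}$. We claim that, for $\alpha=1\pm\beta$,
$$\log\sum_vW_j(v)^\alpha\le N\big(\alpha(\lambda-H_j)+H_j\big)+\Delta.\tag{2}$$
The sum factors over the coordinates. It therefore suffices to treat one coordinate, with $L^{-4}$ in place of $\Delta$.

First count only genuine seeds. If $P$ is the output law of one coordinate, the sum is
$$2^{\alpha\lambda}\,\mathbb E_{v\sim P}\,2^{(\alpha-1)\log P(v)}.$$
The variable $\log P(v)$ lies in $[-L,0]$ and has mean $-H_j$. By Hoeffding's lemma, the logarithm of the sum is at most $\alpha\lambda-(\alpha-1)H_j+L^{-4}/8$. The sum is also at least $1$.

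The remaining seeds have total weight at most $2^{-4L}$. They multiply the term of an output that has a genuine preimage by at most $(1+2^{-4L})^2$. Each of the at most $2^L$ other outputs contributes at most $2^{-2L}$. So the sum grows by a factor of at most $1+2^{1-L}$. For large $L$, this proves (2).

**One round.** Let $\alpha_j=1+\beta$ for $j\le J$, and $\alpha_j=1-\beta$ for $j>J$. Fix the transcript up to and including $g_j$. Call a pair $(\omega,v)$ *bad* if $\omega$ is a nearly genuine preimage of $v_{j-1}$ and
$$W_j(v)^{\alpha_j}>2^{2\Delta-\ell}\,W_{j-1}(v_{j-1})\sum_{v'}W_j(v')^{\alpha_j}.$$
If $W_{j-1}(v_{j-1})=0$, there are no bad pairs. Otherwise there are at most $2^\Delta W_{j-1}(v_{j-1})$ choices for $\omega$, and at most $2^{\ell-2\Delta}/W_{j-1}(v_{j-1})$ choices for $v$.

There are thus at most $2^{\ell-\Delta}$ bad pairs. Whatever $g_j$ is, the string $\sigma_j$ is the hash of a bad pair with probability at most $2^{-\Delta}$.

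**All rounds.** By a union bound, it suffices to rule out a transcript that passes Step 4, has only nearly genuine blocks, and contains no bad pair. Suppose one exists, and define
$$e_j=\log W_j(v_j)-N(\lambda-H_j).$$
Since $2^{-\Delta}\le W_j(v_j)\le2^{NL}$ and $0\le H_j\le\lambda\le L$, we have
$$-2NL\le e_j\le NL.\tag{3}$$
The pair $w_j$ is not bad. Together with (2) and $\ell\ge N\lambda-3\Delta$, this gives
$$\alpha_je_j\le e_{j-1}+N(H_j-H_{j-1})+6\Delta.\tag{4}$$

Let $B=6\Delta/\beta=6N/L$. For $j\le J$, inequality (4) reads $(1+\beta)(e_j-B)\le e_{j-1}-B$. As $(1+\beta)^J\ge2^L$, it follows that
$$e_J+B\le2B+2^{-L}NL\le N/2.$$

For $j>J$, inequality (4) reads
$$(1-\beta)(e_j+B)\le e_{j-1}+B+N(H_j-H_{j-1}).$$
The last term is at most $-N$ when $j=J+1$, and is zero afterwards. Hence
$$e_T+B\le-(1-\beta)^{-J}N/2\le-2^{L-1}N,$$
which contradicts (3). ∎

This concludes the proof of Theorem 5.1. We will use it in the following form.

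**Corollary 5.6.** *Let $\mathcal E(D)=\sum_ic_iH(G_i)$, where the $G_i$ are samplers of size at most $L$ and the $c_i$ are integers with $\sum_i|c_i|\le L$. Let $|h|\le L^2$ and $\gamma\ge1/L$. Verifying $\mathcal E(D)\ge h$ against $\mathcal E(D)\le h-\gamma$ reduces to Theorem 5.1 with samplers of size $\operatorname{poly}(L)$. For every $n$, it has a single-prover, public-coin $(s,t)$-ZK proof with $s,t\le\sqrt n\operatorname{poly}(L)$, simulation error $e^{-\sqrt n/\operatorname{poly}(L)}$, and completeness and soundness errors at most $1/100$.*

*Proof.* Let $a=\lceil2/\gamma\rceil$. Let $X$ consist of $ac_i$ independent copies of each $G_i$ with $c_i>0$. Let $Y$ consist of $a|c_i|$ copies of each $G_i$ with $c_i<0$. Append fair bits to one of them so that
$$H(X)-H(Y)=a\,\mathcal E(D)-\lfloor ah\rfloor.$$
This is at least $0$ on yes-instances and at most $-1$ on no-instances. The samplers have size $L'=\operatorname{poly}(L)$.

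If $n\ge L'^{27}$, apply Theorem 5.1 with $N=\lceil\sqrt n\rceil$. Otherwise Arthur learns $D$ without interaction, using $O(n\log(n+1))\le\operatorname{poly}(L)$ samples. ∎

### 5.4 Application: Verifying farness and closeness

Let $p,q$ be the output distributions of two samplers of size $O(\log k)$ on genuine seeds. For example, $p$ may be the distribution of a feature, and $q$ may be uniform or the distribution of a second feature.

**Theorem 5.7.** *Fix constants $0\le\varepsilon_1<\varepsilon_2\le1$. For datasets of size $n$, verifying $d_{\rm TV}(p,q)\ge\varepsilon_2$ against $d_{\rm TV}(p,q)\le\varepsilon_1$ has a single-prover, public-coin $(s,t)$-ZK proof with $s,t\le\sqrt n\operatorname{polylog}k$. So does the problem with the two cases exchanged.*

*More generally, there is $\Gamma=\operatorname{polylog}k$ such that, for every integer $N\in[\Gamma,n/\Gamma]$, one can achieve $s\le\Gamma n/N$, $t\le\Gamma N$ and error $e^{-N/\Gamma}$.*

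*Proof.* We use the approximation of Hu and Liu [HL26], and include a short proof of the qualitative version that we need.

For rational $\rho\in(-1,1)$, the mixture $p_\rho=\frac{1+\rho}2p+\frac{1-\rho}2q$ has a sampler of size $O(\log k)$. Put $r(x)=|p(x)-q(x)|/(p(x)+q(x))$ and
$$\varphi(y)=(1+y)\log(1+y)+(1-y)\log(1-y)=\frac1{\ln2}\sum_{j\ge1}\frac{y^{2j}}{j(2j-1)}.$$
Direct substitution gives
$$d_{\rm TV}(p,q)=\mathbb E_{x\sim p_0}\,r(x),\qquad2H(p_0)-H(p_\rho)-H(p_{-\rho})=\mathbb E_{x\sim p_0}\,\varphi(\rho\,r(x)).$$

Suppose a finite signed measure on $[0,1]$ annihilates $y\mapsto\varphi(\rho y)$ for every rational $\rho\in(0,1)$. By the power series, it annihilates $y^{2j}$ for every $j\ge1$. By the Weierstrass theorem, it then annihilates $y$. The Hahn–Banach theorem now shows that $y$ is a uniform limit on $[0,1]$ of finite linear combinations of the functions $\varphi(\rho y)$.

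So a fixed rational combination of entropies $H(p_\rho)$, depending only on $\varepsilon_2-\varepsilon_1$, approximates $d_{\rm TV}(p,q)$ within $(\varepsilon_2-\varepsilon_1)/4$. Clear denominators, negate the combination for the exchanged problem, and apply Corollary 5.6. The trade-off follows by varying $N$ in Theorem 5.1. ∎

**Theorem 5.8.** *There are constants $c>0$ and $0<\varepsilon_1<\varepsilon_2^2<1$ with the following property. Let $K=\lfloor cn\rfloor$, let records lie in $[n]\times[K]$, and let $p_D$ be the distribution of the second coordinate of a random record of $D$. Distinguishing $d_{\rm TV}(p_D,u_K)\ge\varepsilon_2$ from $d_{\rm TV}(p_D,u_K)\le\varepsilon_1$ requires $\Omega(n/\log n)$ samples. Every $(s,t)$-ZK proof, in either direction and with any number of provers, has $st=\Omega(n/\log^2n)$.*

*Proof.* With $b$ as in Fact 3.1, take $\varepsilon_2=b/2$, $\varepsilon_1=\varepsilon_2^2/2$ and $a=\varepsilon_1/2$. Given a distribution $p$ on $[K]$, let $D=\{(i,x_i):i\in[n]\}$, where the $x_i\sim p$ are independent.

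We have $\mathbb E\,d_{\rm TV}(p_D,p)\le\frac12\sqrt{K/n}$. For small $c$, this distance is therefore at most $a$ with probability at least $0.99$. In that event, the two cases of Fact 3.1 map to the two cases of the theorem.

A sample from $u_D$ costs at most one sample from $p$: choose $i$ at random, and draw $x_i$ if it has not been drawn before. After constant amplification, Fact 3.1 gives the testing bound. Theorem 4.1, with $k=nK\le n^2$, gives the bound on $st$. ∎

**Corollary 5.9.** *For infinitely many $k'$, some problem over a domain of size $k'$ has a single-prover $(1,1)$-ZK proof but requires $\log k'/\operatorname{poly}(\log\log k')$ samples to test.*

*Proof.* By Theorem 5.7, the problem of Theorem 5.8 has a $(b,b)$-ZK proof with $b=\sqrt n\operatorname{polylog}n$. Replace each instance $u_D$ by $u_D^{\otimes b}$, over a domain of size $k'=k^b$. One sample now suffices for Arthur, and one for the simulator. Testing needs $\Omega(n/(b\log n))=\sqrt n/\operatorname{polylog}n$ samples, while $\log k'=\sqrt n\operatorname{polylog}n$. ∎

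## 6 From an honest to a dishonest Arthur

Say that an honest-verifier zero-knowledge proof has *size $L$* if the honest Arthur's view is always described by $L$ bits, there are at most $L$ rounds, and the simulator draws at most $L$ samples. Its *error* is the largest distance between the simulated and real views on a yes-instance. We assume that Arthur draws at least one sample, so that $L\ge\log k$.

**Theorem 6.1.** *Let $L$ exceed a suitable absolute constant. Suppose a problem about datasets of size $n$ has a single-prover honest-verifier zero-knowledge proof of size $L$ and error at most $L^{-6}$. Then it has a single-prover, public-coin $(s,t)$-ZK proof with $s,t\le\sqrt n\operatorname{poly}(L)$ and error $e^{-\sqrt n/\operatorname{poly}(L)}$.*

The non-uniformity protocol of [CPSTY26] reaches error $\delta$ with $\operatorname{polylog}(1/\delta)$ samples. Applied to the problem of Theorem 5.8, it meets the hypothesis with $L=\operatorname{polylog}n$. So the factor $\sqrt n$ is necessary up to logarithmic factors.

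*Proof.* **Preparing the simulator.** Let the original Arthur draw his samples $z\in[k]^m$ and his uniform coins $r\in R$ at the start. Write the messages as $a_1,b_1,\dots,a_L,b_L$, where the $a_j$ are Arthur's and some messages may be empty. Append $a_{L+1}=(z,r)$, so that the sequence encodes his view. Call a view *consistent* if each $a_j$ is the message that his program prescribes.

Modify the simulator so that it replaces any inconsistent output by a fixed consistent one. Round its output probabilities, for each list of input samples, so that it uses $2L$ coins. It is now a sampler of size $\operatorname{poly}(L)$, with error at most $L^{-6}+2^{-L}\le2L^{-6}$. Let $Q_D$ be its output law.

**The entropy identity.** Following [AH91, GV99], for a law $Q$ on consistent views put
$$\mathcal E(Q)=\sum_{j=1}^{L+1}H_Q(a_j\mid a_1,b_1,\dots,a_{j-1},b_{j-1}).$$
This is a signed sum of at most $2L+2$ entropies of prefixes. Moving $Q$ by at most $L^{-3}$ in total variation distance changes it by $O(1/L)$.

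Suppose that $z\in D^m$ with probability one under $Q$. Let $M_Q$ be the prover who draws each $b_j$ from its conditional law under $Q$, given the earlier messages. Let $Q^*$ be the law of Arthur's real view against $M_Q$ on input $u_D$, and put $\kappa=\log(n^m|R|)$.

A view in the support of $Q$ has $Q^*$-probability $2^{-\kappa}\prod_jQ(b_j\mid\text{earlier messages})$. Hence, in bits,
$${\rm KL}(Q\|Q^*)=\kappa-\mathcal E(Q).\tag{5}$$
If $Q$ is the law of a real interaction, then $Q^*=Q$, and so $\mathcal E(Q)=\kappa$.

**Yes- and no-instances.** Let $\pi$ be the law, under $Q_D$, of a uniformly chosen coordinate of $z$. On a yes-instance, the simulated view accepts with probability at least $0.65$, and
$$d_{\rm TV}(\pi,u_D)\le2L^{-6},\qquad\mathcal E(Q_D)\ge\kappa-1/100.$$
On a no-instance, at least one of the following holds.

1. The simulated view accepts with probability at most $0.55$.
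2. $\pi(D)\le1-L^{-4}$.
3. $\mathcal E(Q_D)\le\kappa-1/20$.

Indeed, suppose the first two fail. Then $z\notin D^m$ has probability at most $mL^{-4}\le L^{-3}$. Let $Q$ be $Q_D$ conditioned on $z\in D^m$. It accepts with probability at least $1/2$, whereas $Q^*$ accepts with probability at most $1/3$ by soundness. Pinsker's inequality and (5) give
$$\kappa-\mathcal E(Q)\ge\frac{2(1/6)^2}{\ln2}>0.08.$$
The third condition follows by continuity.

**The new protocol.** Arthur makes one check for each condition. For the first, he runs the simulator a constant number of times.

For the second, he looks for collisions. We may assume $n\ge L^5$, since otherwise he can learn $D$ by himself. Let $M=\lfloor\sqrt{n/L^5}\rfloor$ and $\zeta=M^2/n$, so that $L^{-5}/4\le\zeta\le L^{-5}$. He draws $M$ points from $\pi$ by running the simulator, and $M$ fresh points from $u_D$. He records whether the two lists intersect.

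Under the second condition, a union bound shows that they intersect with probability at most $\zeta(1-L^{-4})$.

To analyze a yes-instance, mark each draw $x\sim\pi$ with probability $\min\{1,u_D(x)/\pi(x)\}$. Consider the $M^2$ events that the $i$th draw is marked and equals the $j$th fresh point. Each has probability at least $(1-2L^{-6})/n$, and any two occur together with probability at most $1/n^2$. By inclusion–exclusion, the lists intersect with probability at least
$$\zeta(1-2L^{-6})-\zeta^2/2\ge\zeta(1-L^{-5}).$$
The gap is $\Omega(L^{-9})$, so $\operatorname{poly}(L)$ repetitions distinguish the two cases. They use $\sqrt n\operatorname{poly}(L)$ samples in total.

For the third condition, Merlin proves $\mathcal E(Q_D)\ge\kappa-1/100$ against $\mathcal E(Q_D)\le\kappa-1/20$ using Corollary 5.6.

Each check can be made to err with probability at most $1/100$, and Arthur accepts if all three pass. This gives completeness and soundness. Merlin takes part only in the third check, so the protocol inherits its public coins and its simulator from Corollary 5.6. ∎
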